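# A Short Proof of the Quantum Lower Bounds for Finding Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li showed that quantum queries do not improve the dimension-free dependence on $\epsilon$ of finding an $\epsilon$-stationary point of a nonconvex function. Their lower bounds are $\Omega(\epsilon^{-(p+1)/p})$ with $p$-th order derivatives, $\Omega(\epsilon^{-4})$ with stochastic gradients, and $\Omega(\epsilon^{-3})$ with mean-squared smooth stochastic gradients. We give a short, self-contained proof of all three bounds, including their dimension guarantees, using a single hybrid argument. The hard function hides independent sign vectors in disjoint blocks of coordinates and is analyzed directly on all of $\mathbb R^d$. The proof needs no random rotation, no reduction from a bounded domain, and no lower bound for quantum mean estimation. It also improves the dependence on $p$ in the first bound and strengthens the second to the classical rate $\Omega(\Delta L\sigma^2/\epsilon^4)$.

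## 1 Introduction

Quantum algorithms can query an objective function in superposition, and for some optimization problems this saves queries. A basic test case in nonconvex optimization is to find an *$\epsilon$-stationary point*, that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$.

The classical complexity of this task in high dimension is known. Carmon et al. (2020) proved an $\Omega(\epsilon^{-(p+1)/p})$ bound for functions with Lipschitz $p$-th derivative, matching the algorithm of Birgin et al. (2017). For stochastic gradients, Arjevani et al. (2023) proved an $\Omega(\epsilon^{-4})$ bound, and an $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness. These match Ghadimi and Lan (2013) and Fang et al. (2018).

On the quantum side, Garg et al. (2021a; 2021b) proved lower bounds for convex optimization, and Zhang and Li (2023) extended the three nonconvex bounds to quantum algorithms. Theirs is the only earlier proof of these quantum bounds that we know. It rotates the chain function of Carmon et al. at random, runs a hybrid argument inside a ball, and transfers the result to $\mathbb R^d$ using the analysis of a second, modified function. Each stochastic bound further requires the mean-estimation lower bound of Cornelissen et al. (2022) and two inductions inside the hybrid argument.

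**Contributions.** We give a simpler proof of Theorems 2.4, 3.6 and 3.8 of Zhang and Li. Below, $\Delta$ bounds $f(0)-\inf f$, and $\sigma^2$ bounds the variance of a stochastic gradient.

**Theorem 1.1** (Informal version of Theorem 2.6). *If $f$ has $L_p$-Lipschitz $p$-th derivative, then finding an $\epsilon$-stationary point takes $\Omega(p^{-1}\Delta L_p^{1/p}\epsilon^{-(p+1)/p})$ quantum derivative queries in the worst case.*

**Theorem 1.2** (Informal version of Theorem 3.3). *If $f$ has $L$-Lipschitz gradient, the task takes $\Omega(\Delta L\sigma^2/\epsilon^4)$ quantum stochastic gradient queries.*

**Theorem 1.3** (Informal version of Theorem 3.4). *If the stochastic gradient is mean-squared smooth with constant $\bar L$, the task takes $\Omega(\Delta\bar L\sigma/\epsilon^3)$ such queries.*

Zhang and Li have $p^{-5/2}$ in place of $p^{-1}$, and $\min\{\Delta^2L^2,\sigma^4\}$ in place of $\Delta L\sigma^2$. The third bound needs a smallness condition on $\epsilon$ that their statement omits; see Remark 3.5. Beyond elementary calculus and linear algebra, we use only Cauchy's estimate and Hoeffding's inequality.

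**Techniques.** We keep two ideas from the earlier proof. One is a chain with smooth gates (Carmon et al., 2020). The other is the hybrid argument of Bennett et al. (1997), in the sequential form of Garg et al. The simplification has three sources.

**First**, each link of the chain has its own block of coordinates and its own hidden sign vector. The hidden vectors are independent and take finitely many values, so Hoeffding's inequality replaces concentration for random orthonormal frames.

**Second**, we apply the soft projection of Carmon et al. to each block separately, at radius one, and confine the block by the potential whose gradient is that projection. A single inner product then shows that the gradient is large until the chain is complete. This calculation holds on the whole space and has no cases, so the passage from bounded to unbounded domains disappears. All orders of smoothness follow from one application of Cauchy's estimate.

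**Third**, a stochastic query reveals only one group of coordinates of the next hidden vector. The state of the algorithm is then a low-degree polynomial in that vector, as in Beals et al. (2001). Counting monomials, an idea of Farhi et al. (1999), replaces the mean-estimation theorem and the inner inductions by one Cauchy–Schwarz inequality.

Other ingredients also have precedents. Placing the noise on the last active link by means of a Lipschitz cutoff is due to Arjevani et al. (2023). Peng et al. (2026) use a chain of blocks with hidden sign vectors for classical finite-sum lower bounds. Xia and Yuan (2026) pair a global soft projection with its potential, and treat near and far points separately. For quantum lower bounds on convex finite sums, see Zhang et al. (2024) and the results reported by Senge (2026, §10.31.1). Our contribution is the particular instance (2), its estimator (6), and the short analysis they allow.

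**Open Questions.**

- Can the logarithmic factor in the dimension of Theorem 2.6 be removed?
- Zhang and Li ask for lower bounds with stochastic higher-order derivatives. Can Lemma 2.5 supply them?

## 2 Quantum Lower Bound with $p$-th Order Derivatives

### 2.1 Function Class and Hard Instance

Norms are Euclidean, logarithms are natural, and all implied constants are absolute.

**Definition 2.1** (Carmon et al., 2020). The class $\mathcal F_p(\Delta,L_p)$ consists of the $C^\infty$ functions $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, with $f(0)-\inf f\le\Delta$ and with $L_p$-Lipschitz $p$-th derivative. The latter means that $|\partial_v^{p+1}f(x)|\le L_p$ for all $x$ and all unit vectors $v$.

Put $k=p+1$. Fix a nondecreasing $C^\infty$ function $\Psi$ with

$$
\Psi=0\text{ on }(-\infty,\tfrac16],\qquad \Psi=1\text{ on }[\tfrac13,\infty),\qquad |\Psi^{(j)}|\le(24k)^j\quad(0\le j\le k).\tag{1}
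$$

Lemma A.1 constructs one. For $a\in\mathbb R^n$, let

$$
r(a)=\sqrt{1+\|a\|^2},\qquad \rho(a)=\nabla r(a)=a/r(a).
$$

Write $x=(x_1,\dots,x_T)\in(\mathbb R^n)^T$. The hidden input is a list $u=(u_1,\dots,u_T)$ of unit vectors $u_i\in\{\pm n^{-1/2}\}^n$. Set $y_0=1$ and $y_i=\langle u_i,\rho(x_i)\rangle\in(-1,1)$. The hard instance is

$$
F_u(x)=\sum_{i=1}^T\Big[r(x_i)-\Psi(y_{i-1})(1+y_i)\Big].\tag{2}
$$

Every block is pulled toward the origin. Once block $i-1$ is aligned with $u_{i-1}$, block $i$ is also pulled toward $u_i$.

**Lemma 2.2.** *For all $T$, $n$ and $u$:*

1. *$F_u(0)-\inf F_u\le2T$.*
2. *If $y_T\le1/3$, then $\|\nabla F_u(x)\|>1/6$.*
3. *The $p$-th derivative of $F_u$ is $\ell_p$-Lipschitz, where $\ell_p=e^{p\log p+201p}$.*

*Proof.* Each summand of (2) is at least $-1$ everywhere and at most $1$ at the origin. This gives part 1.

For part 2, let $i$ be the first index with $y_i\le1/3$, so that $\Psi(y_{i-1})=1$. Abbreviate $\rho=\rho(x_i)$, $y=y_i$ and $\lambda=1/r(x_i)$. Then

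$$
y^2\le\|\rho\|^2=1-\lambda^2,\qquad \nabla_{x_i}y_i=\lambda(u_i-y\rho).
$$

With the convention $y_{T+1}=-1$,

$$
\nabla_{x_i}F_u=\rho-\theta\lambda(u_i-y\rho),\qquad \theta=1+\Psi'(y_i)(1+y_{i+1})\ge1.
$$

Take the inner product with $\rho-u_i$:

$$
\begin{aligned}
\langle\nabla_{x_i}F_u,\rho-u_i\rangle
&=1-\lambda^2-y+\theta\lambda(1-y^2-y\lambda^2)\\
&\ge(1-y)(1+\lambda^3)-\lambda^2\\
&\ge\tfrac23(1+\lambda^3)-\lambda^2\ \ge\ \tfrac13.
\end{aligned}
$$

The first inequality uses $1-y^2\ge\lambda^2$ and $\theta\ge1$. The last is the AM–GM inequality $1+2\lambda^3\ge3\lambda^2$. Since $\|\rho-u_i\|<2$, part 2 follows.

Part 3 is proved in Appendix B. ∎

### 2.2 Query Model and Complexity Measure

We use the model of Zhang and Li. An algorithm has a point register $|x\rangle$, a seed register $|\xi\rangle$ with $\xi\in[m]$, and further registers for replies and work. The oracle of a reply function $R$ is

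$$
O|x,\xi\rangle|\chi\rangle=|x,\xi\rangle\,W(R(x,\xi))|\chi\rangle.
$$

Here $W(\cdot)$ is any fixed family of unitaries, such as addition or XOR into the reply register. Controlled and inverse queries also have this form. The $p$-th order oracle has $m=1$ and $R(x)=(f(x),\nabla f(x),\dots,\nabla^pf(x))$.

An algorithm is a sequence of unitaries $V_0,V_1,\dots$ that do not depend on $R$. Its state after $s$ queries is

$$
\psi_s=V_sO\cdots V_1OV_0|0\rangle.
$$

**Definition 2.3** (Quantum complexity). The cost of an algorithm on $f$ is the least positive integer $s$ such that measuring the point register of $\psi_s$ gives an $\epsilon$-stationary point with probability at least $1/3$. The complexity $\mathcal T_\epsilon(\mathcal F)$ is the infimum over algorithms of the worst cost over $f\in\mathcal F$.

In particular, $\mathcal T_\epsilon\ge1$. This settles the parameter ranges in which a claimed bound is below one.

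### 2.3 Quantum Lower Bound

Given $T$ and $m$, let $n$ be the least multiple of $m$ with $n\ge3000\log(400T)$. The dimension is then

$$
d=Tn=O\big(T(m+\log 2T)\big).\tag{3}
$$

Split the $n$ coordinates into $m$ equal groups, and let $P_\xi$ be the projection onto group $\xi$. For $t\in[T]$, define

$$
B_t=\{x:\ y_j>1/12\text{ for some }j\in\{t,\dots,T\}\}.
$$

This set depends on $u_t,\dots,u_T$.

**Definition 2.4.** A family of reply functions $(R_u)$ is *sequential* if for every $t\in[T]$ there is a function $R^t$ such that

$$
R_u(x,\xi)=R^t(x,\xi,u_1,\dots,u_{t-1},P_\xi u_t)\qquad\text{whenever }x\notin B_t.
$$

The next lemma is the only quantum argument in the paper.

**Lemma 2.5.** *Let $(R_u)$ be sequential, and put $\gamma=10^{-4}$ and $q=\lceil\gamma m\rceil$. For every algorithm there is a $u$ such that, for each $s<Tq$, the point measured after $s$ queries has $y_T>1/12$ with probability at most $1/4$.*

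*Proof.* Draw $u$ uniformly. Let $O^t$ be the oracle of $R^t$, and let $\Pi_t$ project the point register onto $B_t$. We compare the true run with a run that uses $O^1$ for $q$ queries, then $O^2$ for $q$ queries, and so on. For $0\le s<Tq$, put $t(s)=\lfloor s/q\rfloor+1$ and

$$
\phi_0=\psi_0,\qquad \phi_{s+1}=V_{s+1}O^{t(s)}\phi_s,\qquad \delta_s=\|\Pi_{t(s)}\phi_s\|.
$$

The oracles $O$ and $O^t$ agree on the kernel of $\Pi_t$. Hence $\|\psi_{s+1}-\phi_{s+1}\|\le\|\psi_s-\phi_s\|+2\delta_s$. Since $B_T\subseteq B_{t(s)}$, every $s<Tq$ satisfies

$$
\|\Pi_T\psi_s\|\le\delta_s+\|\psi_s-\phi_s\|\le2\sum_{j<Tq}\delta_j.\tag{4}
$$

To bound $\delta_s$, let $t=t(s)$, fix $u_1,\dots,u_{t-1}$, and write $z=\sqrt n\,u_t\in\{\pm1\}^n$. The oracles $O^1,\dots,O^{t-1}$ are now fixed. On the subspace with seed $\xi$, the oracle $O^t$ depends on only $n/m$ signs of $z$. So $O^t$ is a polynomial in $z$ of degree at most $n/m$, with operator coefficients.

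The state $\phi_s$ uses $O^t$ at most $q-1\le\gamma m$ times. Therefore

$$
\phi_s=\sum_{S\subseteq[n],\ |S|\le\gamma n}\Big(\prod_{j\in S}z_j\Big)\alpha_S,
$$

where the vectors $\alpha_S$ do not depend on $u_t,\dots,u_T$. The number $D$ of terms satisfies

$$
D\le\gamma^{-\gamma n}(1+\gamma)^n\le(e/\gamma)^{\gamma n}\le e^{n/900}.
$$

Write $\phi_s(x)$ and $\alpha_S(x)$ for the components with point $x$, and let $\nu(x)=\sum_S\|\alpha_S(x)\|^2$. The monomials are orthonormal, so $\sum_x\nu(x)=\mathbb E\|\phi_s\|^2=1$. By Cauchy–Schwarz, $\|\phi_s(x)\|^2\le D\nu(x)$ for every $z$.

For fixed $x$, Hoeffding's inequality (Lemma A.3) and a union bound give $\Pr[x\in B_t]\le Te^{-n/288}$. Thus

$$
\mathbb E\,\delta_s^2\le D\sum_x\nu(x)\Pr[x\in B_t]\le Te^{-n/500}.
$$

This bound survives averaging over $u_1,\dots,u_{t-1}$. Using $q\le n\le2000e^{n/2000}$, we get

$$
\mathbb E\sum_{s<Tq}\delta_s\le T^{3/2}q\,e^{-n/1000}\le2000\,T^{3/2}e^{-n/2000}\le\tfrac14.
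$$

Choose $u$ for which the sum is at most $1/4$. Then (4) gives $\|\Pi_T\psi_s\|^2\le1/4$ for all $s<Tq$. ∎

For derivative oracles we have $m=q=1$. The state $\phi_s$ then does not depend on $z$, and the polynomial step can be skipped.

These oracles are sequential. Indeed, if $x\notin B_t$, then the gates $\Psi(y_j)$ with $j\ge t$ vanish on a neighborhood of $x$. On that neighborhood,

$$
F_u=\sum_{i\le T}r(x_i)-\sum_{i\le t}\Psi(y_{i-1})(1+y_i),\tag{5}
$$

and the right side involves only $u_1,\dots,u_t$. Rescaling now gives the first theorem; the calculation is in Appendix B.

**Theorem 2.6** (Formal version of Theorem 1.1). *Let $p\ge1$ be an integer, let $\Delta,L_p,\epsilon>0$, and put*

$$
N=\Delta\,(L_p/\ell_p)^{1/p}\,\epsilon^{-(p+1)/p},\qquad \ell_p=e^{p\log p+201p}.
$$

*Then $\mathcal T_\epsilon(\mathcal F_p(\Delta,L_p))\ge N/144$. The bound holds already in dimension $O(1+N\log(2+N))$, and even if the oracle returns derivatives of all orders.*

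## 3 Quantum Lower Bounds with Stochastic Gradients

### 3.1 Stochastic Query Model

**Definition 3.1.** A stochastic gradient for $f$ with variance at most $\sigma^2$ is a function $g(x,\xi)$, together with a distribution of $\xi$, such that for all $x$,

$$
\mathbb E_\xi\, g(x,\xi)=\nabla f(x),\qquad \mathbb E_\xi\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2.
$$

Its quantum oracle has reply function $R=g$. The complexity $\mathcal T^{\rm stoc}_\epsilon(\Delta,L,\sigma)$ is as in Definition 2.3, with the worst case taken over $f\in\mathcal F_1(\Delta,L)$ and all such $g$.

In our instances $\xi$ is uniform on $[m]$. The algorithm may know this, and it may choose seeds in superposition.

### 3.2 Quantum Lower Bound with Bounded Variance

Take $p=1$. We estimate $u_i$ by $mP_\xi u_i$. The error $w_i=mP_\xi u_i-u_i$ has mean zero. Since $\|P_\xi u_i\|^2=1/m$, it satisfies $\|w_i\|^2=m-1$ for every $\xi$. Define

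$$
h_i(x;w)=\Psi(y_{i-1})\langle w,\rho(x_i)\rangle,\qquad \omega_i(x)=1-\max_{i\le j\le T}\Psi(2y_j),
$$

and

$$
G_u(x,\xi)=\nabla F_u(x)-\sum_{i=1}^T\omega_i(x)\,\nabla_xh_i(x;w_i).\tag{6}
$$

The function $F_u$ contains the term $-h_i(x;u_i)$. So (6) replaces $u_i$ by its estimate in the last active link.

**Lemma 3.2.** *The family $(G_u)$ is sequential, and $\mathbb E_\xi G_u(x,\xi)=\nabla F_u(x)$. There is an absolute constant $C\ge\ell_1$ such that, for every $\xi$, the map $G_u(\cdot,\xi)$ is $C\sqrt m$-Lipschitz and*

$$
\|G_u(x,\xi)-\nabla F_u(x)\|\le C\sqrt{m-1}\qquad\text{for all }x.
$$

*Proof.* The estimator is unbiased because $h_i$ is linear in $w$.

Let $x\notin B_t$. In (6), the terms with $i>t$ vanish, and $\omega_t(x)=1$. For $i<t$, the maximum in $\omega_i(x)$ can be restricted to $j<t$. By (5), $G_u(x,\xi)$ is therefore a function of $(x,\xi,u_1,\dots,u_{t-1})$ plus

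$$
-\nabla_xh_t(x;u_t)-\nabla_xh_t(x;w_t)=-\nabla_xh_t(x;mP_\xi u_t).
$$

So the family is sequential.

By Lemma A.2 and Cauchy's estimate, the function $\langle w,\rho(\cdot)\rangle$ has value, gradient and Hessian of norm $O(\|w\|)$. This applies in particular to each $y_j$. By (1) and the product and chain rules, $\nabla_xh_i(\cdot;w)$ has norm and Lipschitz constant $O(\|w\|)$. The weight $\omega_i$ lies in $[0,1]$ and is $O(1)$-Lipschitz, since taking a maximum preserves a common Lipschitz constant. Hence each term of the sum in (6) has norm and Lipschitz constant $O(\sqrt{m-1})$.

At any point, at most one of these terms is nonzero. Indeed, if $\nabla_xh_j\ne0$, then $y_{j-1}>1/6$, and so $\omega_i=0$ for every $i<j$. This proves the bound on the error. When two points are compared, at most two terms contribute. Together with Lemma 2.2(3), this proves the Lipschitz bound. ∎

Lemma 2.5 now applies and gives $\Omega(Tm)$ queries. It remains to choose the scales, which is done in Appendix C.

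**Theorem 3.3** (Formal version of Theorem 1.2). *Let $\Delta,L,\sigma,\epsilon>0$.*

1. *Put $N=\min\{\Delta^2L^2,\sigma^4\}/\epsilon^4$. Then $\mathcal T_\epsilon^{\rm stoc}(\Delta,L,\sigma)=\Omega(N)$, already in dimension $O(1+N)$.*
2. *If $18\epsilon^2\le\Delta L$, then $\mathcal T_\epsilon^{\rm stoc}(\Delta,L,\sigma)=\Omega(\Delta L\sigma^2/\epsilon^4)$.*

### 3.3 Quantum Lower Bound with Mean-Squared Smoothness

A stochastic gradient is *mean-squared smooth* with constant $\bar L$ if

$$
\mathbb E_\xi\|g(x,\xi)-g(x',\xi)\|^2\le\bar L^2\|x-x'\|^2\qquad\text{for all }x,x'.\tag{7}
$$

The estimator (6) is already Lipschitz for each seed, so only the scaling changes.

**Theorem 3.4** (Formal version of Theorem 1.3). *Let $\Delta,\bar L,\sigma,\epsilon>0$ with $18\epsilon^2\le\Delta\bar L$, and put $N=\Delta\bar L\sigma/\epsilon^3$. Then $\mathcal T_\epsilon^{\rm stoc}(\Delta,\bar L,\sigma)=\Omega(N)$ even when $g$ must satisfy (7). The bound holds already in dimension $O(1+N\log(2+N))$.*

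The proof is in Appendix C.

*Remark 3.5.* Zhang and Li state this bound for all positive parameters, but a condition $\epsilon^2=O(\Delta\bar L)$ is necessary. Every $f\in\mathcal F_1(\Delta,\bar L)$ has $\|\nabla f(0)\|^2\le2\Delta\bar L$. So if $\epsilon^2\ge2\Delta\bar L$, the origin is a solution however large $\sigma$ is. Their proof uses positive integers $T,\mathscr T$ with $T\sqrt{\mathscr T}=\Delta\bar L/(48\cdot328\,\epsilon^2)$, and thus implicitly assumes more than we do.

## A Auxiliary Lemmas

**Lemma A.1.** *There is a nondecreasing $C^\infty$ function $\Psi$ satisfying (1).*

*Proof.* We use the standard device of repeated averaging (see Hörmander, 1983, §1.3). Start with any nondecreasing $C^\infty$ function that is $0$ up to $1/6$ and $1$ from $1/4$ on. Convolve it $k$ times with the uniform density on $[0,1/(12k)]$. The result is $0$ up to $1/6$ and $1$ from $1/3$ on. Each differentiation turns one convolution into a difference quotient, which multiplies the supremum norm by at most $24k$. ∎

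**Lemma A.2.** *Let $a,v\in\mathbb R^n$ with $\|v\|\le1$. Then $r(a+\zeta v)$ and $\rho(a+\zeta v)$ extend holomorphically to a neighborhood of the disc $|\zeta|\le1/2$. On that disc, $\|\rho(a+\zeta v)\|\le3$ and $|r(a+\zeta v)-r(a)|\le3/2$.*

*Proof.* We have $r(a+\zeta v)=r(a)\sqrt{1+\eta}$, where

$$
\eta=\frac{2\zeta\langle a,v\rangle+\zeta^2\|v\|^2}{r(a)^2}.
$$

Since $2\|a\|\le r(a)^2$, we get $|\eta|\le3/4$ on the disc. The principal square root is therefore holomorphic there and has modulus at least $1/2$. Hence $\|\rho(a+\zeta v)\|\le(2\|a\|+1)/r(a)\le3$. The last bound follows by integrating $\frac{d}{d\zeta}r(a+\zeta v)=\langle v,\rho(a+\zeta v)\rangle$. ∎

**Lemma A.3** (Hoeffding, 1963). *If $z$ is uniform on $\{\pm1\}^n$, $\|a\|\le1$ and $c>0$, then $\Pr[\langle z,a\rangle>c\sqrt n]\le e^{-c^2n/2}$.*

## B Proof of the Lower Bound with $p$-th Order Derivatives

*Proof of Lemma 2.2(3).* Let $S_i$ be the $i$-th summand of (2). Fix $x$ and a direction $v$ with $\|v_{i-1}\|,\|v_i\|\le1$, where $v_0=0$. In $S_i(x+\zeta v)$, subtract the constant $r(x_i)$, and replace $\Psi$ by its Taylor polynomial of degree $k$ at $y_{i-1}(x)$. Neither change affects the $k$-th derivative at $\zeta=0$.

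By Lemma A.2, the resulting function is holomorphic on $|\zeta|\le1/2$. On this disc, $|1+y_i|\le4$, and $y_{i-1}$ stays within distance $4$ of its value at $\zeta=0$. By (1), the function has modulus at most

$$
\frac32+4\sum_{j=0}^k\frac{(96k)^j}{j!}\le6e^{96k}.
$$

Cauchy's estimate gives $|\partial_v^kS_i(x)|\le M:=6e^{96k}2^kk!$.

Now let $v$ be a unit vector. By homogeneity in $v$, and since $k\ge2$,

$$
|\partial_v^kS_i(x)|\le M\max\{\|v_{i-1}\|,\|v_i\|\}^k\le M\big(\|v_{i-1}\|^2+\|v_i\|^2\big).
$$

Summing over $i$ gives

$$
|\partial_v^kF_u(x)|\le2M\le e^{100k}k!\le e^{200p}(2p)^p\le\ell_p.\qquad∎
$$

*Proof of Theorem 2.6.* If $N<72$, the bound follows from $\mathcal T_\epsilon\ge1$. Otherwise take $m=1$ and $T=\lfloor N/72\rfloor\ge N/144$, and set

$$
f_u(x)=6\epsilon\beta\,F_u(x/\beta),\qquad\beta=(6\epsilon\ell_p/L_p)^{1/p}.
$$

By Lemma 2.2, the $p$-th derivative of $f_u$ has Lipschitz constant at most $6\epsilon\ell_p/\beta^p=L_p$. Also,

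$$
f_u(0)-\inf f_u\le12\epsilon\beta T=12\cdot6^{1/p}\Delta T/N\le\Delta.
$$

So $f_u\in\mathcal F_p(\Delta,L_p)$.

Relabel the point register by $x/\beta$, and regard the $y_i$ as functions of this variable. By (5), the derivative replies are sequential. An $\epsilon$-stationary point of $f_u$ has $\|\nabla F_u(x/\beta)\|\le1/6$, and hence $y_T>1/3$ by Lemma 2.2(2). For any algorithm, Lemma 2.5 gives one $u$ on which the success probability is at most $1/4$ after each number $s<T$ of queries. Thus $\mathcal T_\epsilon\ge T$. The dimension is given by (3). ∎

The proof remains valid with any larger value of $\ell_p$, including the value $e^{\frac52p\log p+201p}$ of the form used by Zhang and Li.

## C Proof of the Lower Bounds with Stochastic Gradients

One scaling calculation serves both theorems.

**Proposition C.1.** *Suppose $18\epsilon^2\le\Delta L$. With $C$ from Lemma 3.2, put*

$$
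m_*=\Big\lceil\frac{\sigma^2}{36C^2\epsilon^2}\Big\rceil,\qquad \kappa\in\{1,\sqrt{m_*}\},\qquad \tau=\frac{\Delta L}{72C\kappa\epsilon^2},\qquad T_*=\max\{1,\lfloor\tau\rfloor\}\ge\frac\tau2.
$$

*For all positive integers $T\le T_*$ and $m\le m_*$, we have $\mathcal T^{\rm stoc}_\epsilon(\Delta,L,\sigma)\ge10^{-4}Tm$ in the dimension (3). If $\kappa=\sqrt{m_*}$, the hard instances satisfy (7) with $\bar L=L$.*

*Proof.* We use

$$
f_u(x)=6\epsilon\beta\,F_u(x/\beta),\qquad g_u(x,\xi)=6\epsilon\,G_u(x/\beta,\xi).
$$

Suppose first that $\tau\ge1$, and take $\beta=6C\kappa\epsilon/L$. Lemmas 2.2 and 3.2 give the following.

- The gap $f_u(0)-\inf f_u$ is at most $12\epsilon\beta T\le\Delta$.
- The gradient $\nabla f_u$ has Lipschitz constant at most $6\epsilon\ell_1/\beta\le L$.
- The estimator $g_u$ is unbiased, with error at most $6\epsilon C\sqrt{m-1}\le\sigma$.
- Each $g_u(\cdot,\xi)$ has Lipschitz constant at most $L\sqrt m/\kappa$. This gives (7) when $\kappa=\sqrt{m_*}$.

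In the variable $x/\beta$, the replies are sequential and every $\epsilon$-stationary point has $y_T>1/3$. Lemma 2.5 gives the bound.

If $\tau<1$, then $T=1$ and no chain is needed. Use instead

$$
F_u(x)=\tfrac12\|x-u_1\|^2,\qquad G_u(x,\xi)=x-mP_\xi u_1,\qquad\beta=6\epsilon/L.
$$

The gap of $f_u$ is $18\epsilon^2/L\le\Delta$. Both $\nabla f_u$ and $g_u(\cdot,\xi)$ are $L$-Lipschitz. The estimator is unbiased and sequential, with error $6\epsilon\sqrt{m-1}\le\sigma$. If $\|\nabla F_u(x)\|\le1/6$, then $\langle u_1,x\rangle\ge5/6$ and $r(x)<2$, so $y_1>1/3$. Lemma 2.5 applies again. ∎

*Proof of Theorem 3.3.* Take $\kappa=1$, so that $T_*=\Omega(\Delta L/\epsilon^2)$ and $m_*=\Omega(\sigma^2/\epsilon^2)$. Part 2 follows with $T=T_*$ and $m=m_*$.

For part 1, put $K=\min\{\Delta L,\sigma^2\}/\epsilon^2$, so that $N=K^2$. If $K<18$, the bound follows from $\mathcal T^{\rm stoc}_\epsilon\ge1$. Otherwise Proposition C.1 applies, and $T_*,m_*\ge cK$ for an absolute constant $c>0$. The choice $T=m=\lceil cK\rceil$ gives $\Omega(K^2)$ queries in dimension $O(K^2)$. ∎

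*Proof of Theorem 3.4.* Take $L=\bar L$ and $\kappa=\sqrt{m_*}$. Then

$$
T_*m_*\ge\frac{\Delta\bar L\sqrt{m_*}}{144C\epsilon^2}\ge cN,\qquad c=\frac1{864C^2}.
$$

Choose $m=\min\{m_*,\lceil cN\rceil\}$ and $T=\lceil cN/m\rceil$. Then $T\le T_*$ and $cN\le Tm\le2cN+1$. Proposition C.1 gives $\Omega(N)$ queries on instances satisfying (7). By (3), their dimension is $O(1+N\log(2+N))$. ∎
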